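\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\Reg}{\mathrm{Regret}}

\title{Tight Multi-Secretary Lower Bounds via\\ Exchanges and Hardy's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Zhang (2026): in the multi-secretary problem with values drawn from two separated uniform distributions, every online policy has regret $\Omega((\log T)^2)$ at the critical capacity. The original proof constructs a subsolution of the Bellman recursion and checks it in four regimes. Here two inequalities, valid for every policy, replace that construction. An exchange across the support gap shows that a policy with small regret must often hold surplus capacity of order $\sqrt{s\log s}$ when $s$ observations remain. Hardy's inequality shows that such a surplus costs order $\sum_s(\log s)/s$. The argument applies to every gapped distribution whose density is bounded above. A short appendix recovers Zhang's companion bound for vanishing densities from the same exchange.
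\end{abstract}

\section{Introduction}\label{sec:intro}

The multi-secretary problem asks for an online choice of at most $k$ out of $T$ independent values with a known distribution $F$. Each value is accepted or rejected on arrival. The regret of a policy is the expected amount by which its total falls short of the sum of the $k$ largest values, which is what a prophet would collect.

How fast the optimal regret grows depends on $F$. It stays bounded for finite support \citep{ArlottoGurvich2019}, and it has order $\log T$ for a uniform distribution \citep{Lueker1998,Bray2024}. When the support consists of two separated intervals, with density bounded above and below on each, \citet{BesbesKanoriaKumar2024} and \citet{JiangMaZhang2025} achieve $O((\log T)^2)$.

\citet{Zhang2026} proved that the last rate cannot be improved. The instance is a mixture of two uniform distributions with $k=\lfloor qT\rfloor$, where $q$ is the mass of the upper interval. A companion theorem treats densities that vanish at the gap with exponent $\beta>0$, at a slightly larger capacity, and matches another upper bound of \citet{BesbesKanoriaKumar2024}.

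We reprove both theorems in full; see Table~\ref{tab:summary}. The rates are Zhang's, and the contribution of this paper is the proof. As a by-product, the log-squared bound extends to all gapped distributions with density bounded above, with an explicit constant that does not involve the width of the gap.

\begin{table}[ht]
\centering
\caption{The two lower bounds and where they are proved.}
\label{tab:summary}
\small
\begin{tabular}{llll}
\toprule
Case & Order of the lower bound & \citet{Zhang2026} & This paper\\
\midrule
Gap, two uniforms & $(\log T)^2$ & Theorem 4.8 & Theorem~\ref{thm:main}\\
Gap, $\beta>0$ & $T^{\beta/(2\beta+2)}(\log T)^{(\beta+2)/(2\beta+2)}$ & Theorem D.10 & Theorem~\ref{thm:beta}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Lower bounds by exchanges}

Take any policy, and let $R$ be its regret. When $s$ observations remain, let $X_s$ be its remaining capacity minus $qs$. We call $X_s$ the surplus and estimate it in two ways.

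The gap forces the surplus to be large. Let $s$ be much smaller than $T$, and let $m$ be much smaller than $\sqrt T$. With probability about one half, the first $T-s$ observations contain at least $2m$ fewer high values than expected. A policy that still has $X_s\le m$ must then have accepted about $m$ low values. If the last $s$ observations contain $2m$ more high values than expected, it must also reject $m$ high values, and it loses $m$ times the width of the gap. When $m$ is a small multiple of $\sqrt{s\log s}$, this late excess has probability at least $s^{-1/4}$, so the expected loss is a power of $s$. A good policy therefore has $X_s>m$ with constant probability.

The bounded density forces the surplus to be small. To spend a surplus, the policy must move its later acceptance probabilities away from $q$, and each such move has a quadratic cost. Since $X_s/s$ is a conditional average of the last $s$ moves, Hardy's inequality gives $\sum_s(\E|X_s|/s)^2=O(R+1)$.

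Together these estimates show that $R+1$ is at least a constant times $\sum(\log s)/s$, summed over $T^{1/4}\le s\le T^{1/2}$. This sum has order $(\log T)^2$.

\subsection{Additional related literature}

The only earlier proof known to us is that of \citet{Zhang2026}. It derives a Bellman recursion for the regret, proves a comparison principle, and builds a certificate from a five-piece smooth profile. The certificate is then verified in four regimes through finite-difference expansions and estimates of the prophet's marginal order statistic. None of these steps is used here. Beyond elementary probability, we use only the Berry--Esseen theorem and Hardy's inequality.

Several of our ingredients have precedents. In the $\Omega(\log T)$ bound for uniform values, \citet{Bray2024} swaps early acceptances with late rejections to show that a good policy rarely runs very low on capacity. Lemma~\ref{lem:gap} is a swap of that kind, applied on a rare event and across a gap. Bray then sums one-period regrets in the manner of \citet{VeraBanerjee2021}; we do not need that decomposition. \citet{BesbesKanoriaKumar2024} also prove their lower bounds by reasoning directly about an arbitrary policy. The scale $\sqrt{s\log s}$ appears in their policy, in that of \citet{JiangMaZhang2025}, and in Zhang's certificate. Finally, charging a policy for deviations from a constant acceptance rate is the usual concavity argument behind fluid bounds; see \citet{GallegoVanRyzin1994} and, for a logarithmic lower bound against the fluid benchmark, \citet{WangWang2022}. The new step is to play the two estimates of the surplus against each other through Hardy's inequality.

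\subsection{Organization}

Section~\ref{sec:model} fixes notation. Section~\ref{sec:framework} proves the exchange inequalities and one binomial estimate. Section~\ref{sec:uniform} proves the log-squared bound. Appendix~\ref{app:beta} treats vanishing densities and is not needed for the main theorem.

\section{Model setup}\label{sec:model}

Fix $0\le a_1<b_1<a_2<b_2$ and $q\in(0,1)$, and put $p:=1-q$, $\sigma:=\sqrt{pq}$ and $G:=a_2-b_1$. The values $V_1,\ldots,V_T$ are independent with atomless distribution $F=pF_-+qF_+$, where $F_-$ is carried by $[a_1,b_1]$ and $F_+$ by $[a_2,b_2]$. Values in the first interval are \emph{low}, and values in the second are \emph{high}. The variables
\[
        U_t:=1-F(V_t)
\]
are independent and uniform on $[0,1]$. We write $N_n$ for a $\mathrm{Bin}(n,q)$ variable.

Let $\F_t$ be generated by $V_1,\ldots,V_t$ and an independent random seed. A policy with capacity $k\le T$ consists of $\F_t$-measurable decisions $A_t\in\{0,1\}$ with $\sum_tA_t\le k$. Let $S^\star$ be the set of indices of the $k$ largest values, and define
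\[
        \OPT:=\sum_{t\in S^\star}V_t,\qquad
        \ALG:=\sum_{t=1}^TA_tV_t,\qquad
        R:=\E[\OPT-\ALG].
\]
The optimal regret $\Reg(T,k;F)$ is the infimum of $R$ over all policies.

\emph{We consider only policies that accept exactly $k$ values.} This loses nothing. Any policy can be changed to accept everything once its remaining capacity equals the number of remaining observations, and the change only adds nonnegative values to its selection. For such a policy, the surplus with $s$ observations remaining has two expressions:
\begin{equation}\label{eq:surplus}
        X_s:=k-\sum_{t\le T-s}A_t-qs=\sum_{t>T-s}(A_t-q).
\end{equation}
The first shows that $X_s$ is $\F_{T-s}$-measurable.

Below, the threshold implicit in ``large $T$'' never depends on the policy.

\section{Common exchange framework}\label{sec:framework}

The statements in this section hold for every $F$ of the form above, every capacity and every policy.

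\subsection{Two exchange inequalities}

The first lemma lets us measure the loss on a more convenient scale.

\begin{lemma}[Change of scale]\label{lem:scale}
If $g:\mathbb R\to\mathbb R$ is $1$-Lipschitz, then
\[
        \OPT-\ALG\ge\sum_{t=1}^TA_t\,g(V_t)-\sum_{t\in S^\star}g(V_t).
\]
\end{lemma}

\begin{proof}
The function $v+g(v)$ is nondecreasing, so $S^\star$ maximizes $\sum_{t\in S}(V_t+g(V_t))$ over sets $S$ of size $k$. Compare $S^\star$ with the set chosen by the policy.
\end{proof}

The second lemma is the only place where the gap is used.

\begin{lemma}[The gap forces a surplus]\label{lem:gap}
Let $1\le s<T$ and $m>0$, with $qs+2m\le s$. Then
\begin{equation}\label{eq:gap}
        \Prob(X_s>m)\ge\Prob(N_{T-s}\le k-qs-2m)-\frac{R}{Gm\,\Prob(N_s\ge qs+2m)}.
\end{equation}
\end{lemma}

\begin{proof}
Consider the events
\begin{align*}
        E&:=\{X_s\le m\}\cap\{\text{at most $k-qs-2m$ of the first $T-s$ values are high}\},\\
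        E'&:=\{\text{at least $qs+2m$ of the last $s$ values are high}\}.
\end{align*}
They are independent, because $E\in\F_{T-s}$. Suppose both occur. By \eqref{eq:surplus}, the policy accepts at least $k-qs-m$ of the first $T-s$ values, so it accepts at least $m$ low values. It accepts at most $qs+m$ of the last $s$ values, so it rejects at least $m$ high values. Swapping $\lceil m\rceil$ accepted low values for rejected high values shows that $\OPT-\ALG\ge Gm$.

Since $\OPT\ge\ALG$ always, we get $R\ge Gm\,\Prob(E)\Prob(E')$. Combine this with
\[
        \Prob(X_s>m)\ge\Prob(N_{T-s}\le k-qs-2m)-\Prob(E).\qedhere
\]
\end{proof}

\subsection{A binomial estimate}

The Berry--Esseen theorem \citep[Section XVI.5]{Feller1971} gives a constant $C_q$ such that, for a standard normal $Z$ and all $n\ge1$,
\begin{equation}\label{eq:BE}
        \sup_{x\in\mathbb R}\bigl|\Prob(N_n\le qn+x\sigma\sqrt n)-\Prob(Z\le x)\bigr|\le C_q/\sqrt n .
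\end{equation}
The main theorem uses the following consequence with $\theta=1$.

\begin{lemma}[Binomial tail]\label{lem:tail}
Fix $\theta\in(0,1]$. For all large $s$,
\[
        \Prob\Bigl(N_s\ge qs+\tfrac{\sigma}{2}\sqrt{\theta s\log s}\Bigr)\ge s^{-\theta/4}.
\]
\end{lemma}

\begin{proof}
For $x=\frac12\sqrt{\theta\log s}$ we have $\Prob(Z>x)\ge(2\pi)^{-1/2}e^{-(x+1)^2/2}=s^{-\theta/8-o(1)}$. The error in \eqref{eq:BE} is only $O(s^{-1/2})$.
\end{proof}

\section{Two uniform distributions and other bounded densities}\label{sec:uniform}

In this section $k=\lfloor qT\rfloor$, and $F$ has a density bounded above by $M$. This includes the two-uniform mixture
\begin{equation}\label{eq:uniform}
        F_-=\mathrm{Unif}[a_1,b_1],\qquad F_+=\mathrm{Unif}[a_2,b_2],\qquad
        M=\max\Bigl\{\frac{p}{b_1-a_1},\frac{q}{b_2-a_2}\Bigr\}.
\end{equation}

\subsection{The cost of a surplus}

Hardy's inequality \citep[Theorem 326]{HLP1952} states that, for $y_1,\ldots,y_T\ge0$,
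\begin{equation}\label{eq:hardy}
        \sum_{s=1}^T\Bigl(\frac{y_1+\cdots+y_s}{s}\Bigr)^2\le4\sum_{s=1}^Ty_s^2 .
\end{equation}
(Its standard proof is brief. The averages $\bar y_s$, with $\bar y_0:=0$, satisfy $2y_s\bar y_s-\bar y_s^2\ge s\bar y_s^2-(s-1)\bar y_{s-1}^2$. Summing gives $\sum\bar y_s^2\le2\sum y_s\bar y_s$, and Cauchy--Schwarz gives \eqref{eq:hardy}.)

\begin{lemma}[Quadratic cost of a surplus]\label{lem:cost}
Every policy satisfies
\[
        \sum_{s=1}^T\Bigl(\frac{\E|X_s|}{s}\Bigr)^2\le8(MR+1).
\]
\end{lemma}

\begin{proof}
Let $\pi_t:=\E[A_t\mid\F_{t-1}]$ be the conditional acceptance probability. Given $\F_{t-1}$, the variable $U_t$ is uniform. Taking conditional expectations in $A_tU_t\ge A_t\pi_t-(\pi_t-U_t)_+$ therefore gives
\[
        \E[A_tU_t\mid\F_{t-1}]\ge\pi_t^2/2 .
\]
The set $S^\star$ carries the $k$ smallest of the $U_t$, and the $j$-th smallest has mean $j/(T+1)$. Hence Lemma~\ref{lem:scale}, with $g=(1-F)/M$, yields
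\[
        2MR\ge\sum_{t=1}^T\E\pi_t^2-\frac{k(k+1)}{T+1}
        \ge\sum_{t=1}^T\E\pi_t^2-\frac{k^2}{T}-1 .
\]
Since $\sum_t\E\pi_t=k$ and $|k-qT|\le1$,
\begin{equation}\label{eq:energy}
        \sum_{t=1}^T\E(\pi_t-q)^2=\sum_{t=1}^T\E\pi_t^2-\frac{k^2}{T}+\frac{(k-qT)^2}{T}\le2(MR+1).
\end{equation}

Conditioning \eqref{eq:surplus} on $\F_{T-s}$ gives $X_s=\sum_{t>T-s}\E[\pi_t-q\mid\F_{T-s}]$. Thus
\[
        \E|X_s|\le y_1+\cdots+y_s,\qquad\text{where }y_j:=\E|\pi_{T+1-j}-q| .
\]
By Jensen's inequality and \eqref{eq:energy}, $\sum_jy_j^2\le2(MR+1)$. Now apply \eqref{eq:hardy}.
\end{proof}

\subsection{The lower bound}

\begin{theorem}[Log-squared regret]\label{thm:main}
Let $F$ be a gapped distribution as in Section~\ref{sec:model} with density at most $M$; in particular, $F$ may be any two-uniform mixture \eqref{eq:uniform}. For all large $T$,
\[
        \Reg(T,\lfloor qT\rfloor;F)\ge\frac{pq}{2^{15}M}\,(\log T)^2 .
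\]
\end{theorem}

\begin{proof}
Fix a policy. We may assume $R\le(\log T)^3$, since otherwise $R$ already exceeds the claimed bound for large $T$. For each integer $s\in[T^{1/4},T^{1/2}]$, apply Lemma~\ref{lem:gap} with
\[
        m=m_s:=\tfrac{\sigma}{4}\sqrt{s\log s}.
\]
Uniformly over these $s$, we have $k-qs-2m_s=q(T-s)-o(\sqrt T)$. So the first term on the right of \eqref{eq:gap} tends to $1/2$, by \eqref{eq:BE}. By Lemma~\ref{lem:tail} with $\theta=1$, the subtracted term is at most
\[
        \frac{(\log T)^3s^{1/4}}{Gm_s}=O\bigl((\log T)^3\,T^{-1/16}\bigr)=o(1).
\]
For large $T$ it follows that $\Prob(X_s>m_s)\ge1/4$, and hence $\E|X_s|\ge\frac{\sigma}{16}\sqrt{s\log s}$, for all these $s$. Lemma~\ref{lem:cost} now gives
\[
        8(MR+1)\ge\frac{\sigma^2}{256}\sum_{T^{1/4}\le s\le T^{1/2}}\frac{\log s}{s}
        =\frac{pq}{256}\Bigl(\frac{3}{32}+o(1)\Bigr)(\log T)^2 .
\]
Thus $R\ge(3\cdot2^{-16}-o(1))\,pq\,(\log T)^2/M$, uniformly over policies, which proves the theorem.
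\end{proof}

\section{Conclusion}\label{sec:conclusion}

The two logarithms in the lower bound have separate origins. One is the harmonic sum over the number of remaining observations, which is already present for a single uniform distribution. The other comes from the gap. A good policy must guard against late excesses of high values that have polynomially small probability, and this calls for a surplus of order $\sqrt{s\log s}$ rather than $\sqrt s$. Since the cost of a surplus is quadratic, the extra factor $\sqrt{\log s}$ becomes a factor $\log s$ in the regret.

\appendix

\section{The lower bound for vanishing densities, $\beta>0$}\label{app:beta}

Here Lemma~\ref{lem:gap} is needed at only one value of $s$, and Hardy's inequality is not needed. Fix $\beta>0$ and put $\theta:=1/(\beta+1)$. \citet{Zhang2026} imposes the following condition at both edges of the gap; we use it only at $b_1$.

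\begin{assumption}[Edge exponent]\label{ass:edge}
For all small $u>0$, the ratio $(1-F_-(b_1-u))/u^{\beta+1}$ lies between two positive constants.
\end{assumption}

By monotonicity, the same holds for all $u\in(0,b_1-a_1]$ with other constants. Set $W_t:=(b_1-V_t)_+$. A high value has $W_t=0$ and $U_t\le q$. A low value has $U_t-q=p(1-F_-(b_1-W_t))$. So there are constants $0<\kappa\le K$, depending only on $F$, such that almost surely
\begin{equation}\label{eq:edge}
        \kappa\,(U_t-q)_+^\theta\le W_t\le K\,(U_t-q)_+^\theta .
\end{equation}

\subsection{The cost of a surplus near the edge}

\begin{lemma}[Edge cost of a surplus]\label{lem:edge-cost}
Suppose Assumption~\ref{ass:edge} holds and $d:=k-qT\ge\sqrt T$. For every policy, $1\le s\le T$ and $m>0$,
\[
        R\ge\kappa\,\Prob(X_s>m)\,\frac m2\Bigl(\frac{m}{2s}\Bigr)^\theta-4K\,d\Bigl(\frac dT\Bigr)^\theta .
\]
\end{lemma}

\begin{proof}
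Lemma~\ref{lem:scale} with $g(v)=(b_1-v)_+$ gives $R\ge\E\sum_tA_tW_t-\E\sum_{t\in S^\star}W_t$.

For the policy's term, let $Y$ count the indices $t>T-s$ with $U_t\le q+m/(2s)$. Then $Y$ is independent of $X_s$, and $\E Y\le qs+m/2$. If $X_s>m$, the policy accepts at least $qs+m-Y$ values with $U_t>q+m/(2s)$. By \eqref{eq:edge},
\[
        \E\sum_tA_tW_t
        \ge\kappa\Bigl(\frac{m}{2s}\Bigr)^\theta\E\bigl[\1_{\{X_s>m\}}(qs+m-Y)\bigr]
        \ge\kappa\Bigl(\frac{m}{2s}\Bigr)^\theta\Prob(X_s>m)\,\frac m2 .
\]

For the prophet's term, let $N$ be the total number of high values, and let $U_{(k)}$ be the $k$-th smallest of the $U_t$. The prophet selects $(k-N)_+$ low values, each with $U_t\le U_{(k)}$. Hence
\[
        \sum_{t\in S^\star}W_t\le K\,|k-N|\,|U_{(k)}-q|^\theta .
\]
The variable $k-N$ has mean $d$ and variance at most $T$, so $\|k-N\|_2\le2d$. The variable $U_{(k)}-q$ has mean $(d-q)/(T+1)\in[0,d/T]$ and variance at most $1/T$, so $\|U_{(k)}-q\|_2\le2d/T$. Since $\theta\le1$, the Cauchy--Schwarz and Jensen inequalities give
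\[
        \E\sum_{t\in S^\star}W_t\le K\,(2d)\,(2d/T)^\theta\le4K\,d\,(d/T)^\theta .\qedhere
\]
\end{proof}

\subsection{The lower bound at shifted capacity}

\begin{theorem}[Vanishing densities]\label{thm:beta}
Under Assumption~\ref{ass:edge} there is $\bar\alpha>0$ with the following property. For each $\alpha\in(0,\bar\alpha)$ there is $c_\alpha>0$ such that, for all large $T$,
\[
        \Reg\bigl(T,\lfloor qT+\alpha\sigma\sqrt{T\log T}\rfloor;F\bigr)
        \ge c_\alpha\,T^{\beta/(2\beta+2)}(\log T)^{(\beta+2)/(2\beta+2)} .
\]
\end{theorem}

\begin{proof}
Choose $\eps\in(0,1/2)$ so small that $\frac{\kappa}{16}(8\eps)^{-\theta}\ge4K+1$, and let $\bar\alpha:=\sqrt{\eps\theta}$. Fix $\alpha\in(0,\bar\alpha)$, let $k$ be the stated capacity, and put
\[
        d:=k-qT,\qquad\Lambda:=d\,(d/T)^\theta,\qquad s:=\lfloor\eps T\rfloor,\qquad m:=d/4 .
\]
Then $\Lambda\sim(\alpha\sigma)^{1+\theta}T^{(1-\theta)/2}(\log T)^{(1+\theta)/2}$, which is the claimed order. It suffices to show that, for large $T$, no policy has $R<\Lambda$.

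Suppose one does. Since $k-qs-2m=q(T-s)+d/2$ and $d/\sqrt T\to\infty$, the first term on the right of \eqref{eq:gap} tends to $1$. Since $\alpha<\sqrt{\eps\theta}$, we have $2m\le\frac\sigma2\sqrt{\theta s\log s}$ for large $T$. By Lemma~\ref{lem:tail}, the subtracted term in \eqref{eq:gap} is then at most
\[
        \frac{\Lambda\,T^{\theta/4}}{Gm}=\frac4G\Bigl(\frac dT\Bigr)^\theta T^{\theta/4}=T^{-\theta/4+o(1)} .
\]
So $\Prob(X_s>m)\ge1/2$ for large $T$. Lemma~\ref{lem:edge-cost} gives
\[
        R\ge\Bigl(\frac{\kappa}{16}(8\eps)^{-\theta}-4K\Bigr)\Lambda\ge\Lambda,
\]
a contradiction.
\end{proof}

\end{document}
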